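# Uniform Expected Sample Complexity in Reinforcement Learning Is Exponential in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of exploration, $N_\epsilon$, counts the time steps at which an agent is more than $\epsilon$-suboptimal. In multi-armed bandits, a randomized algorithm can keep its expectation polynomial for all $\epsilon$ at once. We prove that this is impossible in discounted tabular MDPs, and we determine the exact exponential cost. Fix any discount factor and any $\alpha\ge2$. With $S$ states and $A$ actions, the smallest $C$ for which some algorithm guarantees $\mathbb E[N_\epsilon]\le C\epsilon^{-\alpha}\ln(e/\epsilon)$ for all $\epsilon$ is $(\alpha/(\alpha-1))^S$, up to factors polynomial in $S$ and $A$. In particular, the usual $\epsilon^{-2}$ rate costs $2^S$. The lower bound also shows that no algorithm is PAC-MDP unless it is told the accuracy $\epsilon$ or the confidence $\delta$. We show that either one is enough. The matching upper bound is attained by an optimistic algorithm that recovers from failures of its own confidence intervals.

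## 1 Introduction

Kakade (2003) introduced the sample complexity of exploration for an agent that follows a single trajectory in an unknown Markov decision process (MDP). It counts the steps at which the agent's expected discounted return, given its history, is more than $\epsilon$ below the optimum. The classical polynomial bounds on this count concern algorithms tuned to an accuracy $\epsilon$ and a failure probability $\delta$.

Sukenik and Merlis (2026) proposed to remove both parameters. They call a policy U-ACE if its *expected* sample complexity is finite for every $\epsilon$, and they prove that Thompson sampling is U-ACE in $K$-armed bandits, with bound $O(K^3/\epsilon^2)$. The first direction they leave open is tabular reinforcement learning (RL).

We settle this question in the discounted model. There is no polynomial U-ACE bound, even with two actions, known deterministic transitions and discount factor $1/2$. More precisely, suppose that we require $\mathbb E[N_\epsilon]\le C\epsilon^{-\alpha}\ln(e/\epsilon)$ for all $\epsilon\ge\epsilon_{\min}$, where $\alpha\ge2$. Up to factors polynomial in $S$ and $A$, the best possible constant is

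$$
\min\left\{\left(\frac{\alpha}{\alpha-1}\right)^{S},\ \ln\frac{e}{\epsilon_{\min}}\right\}.
$$

The price of uniformity is therefore logarithmic in the range of accuracies, and it stops growing only at a value exponential in $S$.

The obstacle is that an agent with no failure probability must keep rechecking actions that look bad. In a bandit it can do so with vanishing probability. In an MDP, one check may require $S$ bad-looking actions in a row. Starting such an excursion rarely is not enough, because the agent is evaluated again at every step of it. Each of the $S$ actions must become unlikely given the previous ones, and these slowdowns compound.

Our results also determine which inputs a PAC-MDP algorithm needs. The table shows whether a bound polynomial in $S$, $A$, $1/\epsilon$ and the effective horizon can hold for every value of the parameters that the algorithm is not given.

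| The algorithm is given | Polynomial in $1/\delta$ | Polynomial in $\ln(1/\delta)$ |
|---|---|---|
| only $\delta$ | yes | yes (Proposition 3) |
| only $\epsilon$ | yes (Corollary 2) | no (Proposition 2) |
| neither | no (Corollary 1) | no |

## 2 Related Work

Polynomial bounds for discounted MDPs go back to Kearns and Singh (2002) and Kakade (2003); see Strehl et al. (2009). For given $\delta$ and given small $\epsilon$, the optimal rate is $SA/(\epsilon^2(1-\gamma)^3)$ up to logarithms (Lattimore and Hutter, 2012; Zhang et al., 2021). In episodic problems, the Uniform-PAC (Dann et al., 2017) and uniform last-iterate (Liu et al., 2024) frameworks remove $\epsilon$ but keep $\delta$.

The closest work is Sukenik and Merlis (2026), whose definitions we adopt. They show that deterministic policies cannot be U-ACE, and they separate known from unknown $\epsilon$ in instance-dependent rates. In their bandit setting, both regimes have polynomial worst-case bounds.

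U-ACE implies that the agent's suboptimality tends to zero almost surely. This property is called strong asymptotic optimality (Lattimore and Hutter, 2011). Leike et al. (2016) show that Thompson sampling with commitment to a sampled policy can violate it. Cohen et al. (2019) attain it in general environments, and they observe that their agent must re-randomize at every step of an expedition. Their guarantee is asymptotic. Our lower bound makes this observation quantitative for every algorithm.

Chains are the standard hard instances for undirected exploration, also called dithering (Whitehead, 1991; Osband et al., 2019). Those bounds concern particular exploration rules, and optimism avoids them. Our proof combines a chain with the change-of-measure method of Lai and Robbins (1985).

Our algorithm combines exploration bonuses (Strehl and Littman, 2008) with inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Counting mistakes through clipped errors follows Zhang et al. (2021). The new part of the analysis is the bound on recovery after optimism has failed.

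## 3 Setting

### 3.1 Discounted MDPs

An MDP has a state set $\mathcal S$ of size $S$, a set of $A\ge2$ actions, an initial state and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. In round $t$, the agent observes $s_t$ and draws $a_t\sim\pi_t$. It then observes a reward $r_t\in[0,1]$ and a state $s_{t+1}$, whose joint law depends only on $(s_t,a_t)$. There are no resets.

The distribution $\pi_t$ is a function of the history $\mathcal F_{t-1}=\sigma(s_1,a_1,r_1,\ldots,s_t)$, which excludes internal randomness. Policies may depend on $S$, $A$ and $\gamma$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, let $n_t(s,a)$ be the number of plays of $(s,a)$ before round $t$, and denote the optimal value functions by $V^*$ and $Q^*$.

### 3.2 Sample Complexity, PAC and ACE

The value of the agent, its policy gap and its sample complexity are

$$
V_t^\pi=\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k},\qquad
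\Delta_{\pi_t}=V^*(s_t)-V^\pi_t,\qquad
N_\epsilon=\sum_{t\ge1}\mathbb 1\{\Delta_{\pi_t}>\epsilon\}.
$$

These are the standard definitions (Kakade, 2003; Strehl et al., 2009). For $S=1$ and $\gamma=0$, they reduce to those of Sukenik and Merlis. Since $V^\pi_{t+1}\le V^*(s_{t+1})$,

$$
\Delta_{\pi_t}\ge\sum_a\pi_t(a)\big(V^*(s_t)-Q^*(s_t,a)\big).\tag{1}
$$

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. A policy is **$(\epsilon,\delta)$-PAC** with bound $m$ if $\Pr(N_\epsilon>m)\le\delta$. It is **$\epsilon$-ACE** if $\mathbb E[N_\epsilon]<\infty$, and **U-ACE** if it is $\epsilon$-ACE for every $\epsilon$.

**Definition 1.** For $\epsilon_{\min}\in[0,1]$, let $C_\alpha(S,A,\gamma;\epsilon_{\min})$ be the infimum of all $C\ge1$ for which a single policy satisfies
$$\mathbb E[N_\epsilon]\le C\epsilon^{-\alpha}\ln(e/\epsilon)$$
for every $\epsilon\ge\epsilon_{\min}$ and every MDP with parameters $S,A,\gamma$.

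The U-ACE case is $\epsilon_{\min}=0$, where we set $\ln(e/0)=\infty$. For $\alpha>1$ we write

$$\rho=\frac{\alpha}{\alpha-1}.$$

## 4 Limits of U-ACE Algorithms

We prove the lower bound under a tail assumption that is weaker than a bound in expectation.

**Theorem 1.** *Fix $\alpha>1$, $\beta\ge1$ and $\gamma\in(0,1)$. There is $c=c(\alpha,\beta,\gamma)>0$ with the following property. Let $C\ge1$, and suppose that on every MDP with parameters $S,A,\gamma$, a policy satisfies*

$$
\Pr\left(N_\epsilon>\frac{C}{\epsilon^{\alpha}}\left(\frac{\ln(e/\epsilon)}{\delta}\right)^{\beta}\right)\le\delta\tag{2}
$$

*for all $\epsilon\ge\epsilon_{\min}$ and all $\delta$. Then $C\ge c\min\{\rho^S,\ln(e/\epsilon_{\min})\}$.*

*Proof sketch* (see Appendix B.2 for the full proof). Take a chain of $S$ states in which each step forward has a small known cost, and a single Bernoulli reward at the end is unknown. Suppose that this reward is low, so that every forward step is suboptimal.

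Ignoring logarithms, (2) implies that any $n$ rounds have total gap $O(C^{1/\alpha}n^{1/\rho})$. We apply this to the visits to each state separately. If a state is visited $Cx$ times, the next state is visited only about $Cx^{1/\rho}$ times. Thus $C\exp(\rho^S)$ visits to the start produce $O(C)$ samples of the unknown reward.

If the reward is actually high, these samples are misleading with probability $e^{-O(C)}$. The agent then makes about $C\exp(\rho^S)$ mistakes, which contradicts (2) unless $C=\Omega(\rho^S)$. The costs along the chain must shrink like $\gamma^j$, but this is negligible against doubly exponential growth. ∎

Any polynomial PAC bound has the form (2) with $C$ polynomial in $S$ and $A$. We obtain the following.

**Corollary 1.** *Fix $\gamma\in(0,1)$. No algorithm that is given neither $\epsilon$ nor $\delta$ is $(\epsilon,\delta)$-PAC for all $\epsilon,\delta$ with a bound polynomial in $S$, $A$, $1/\epsilon$ and $1/\delta$. In particular, there is no polynomial U-ACE bound.*

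The proof uses only two MDPs, which differ in one reward mean and may both be revealed to the agent. It therefore also rules out polynomial U-ACE bounds that replace $S$ by the number of candidate models or unknown parameters.

In bandits, Thompson sampling has the instance-dependent bound $O(\epsilon^{-1}\ln(e/\epsilon))$ (Sukenik and Merlis, 2026). This rate is already impossible with two states, whatever the constant.

**Proposition 1.** *For every $\gamma\in(0,1)$, there are MDPs $M,M'$ with two states and two actions such that the following holds. If a policy satisfies $\mathbb E_M[N_\epsilon]\le C\epsilon^{-1}\ln^\beta(e/\epsilon)$ for some finite $C,\beta$ and all $\epsilon$, then it is not U-ACE on $M'$.*

The proof is in Appendix B.3.

## 5 Algorithms for the ACE Framework

One algorithm gives all our upper bounds. Define

$$
\psi(n)=\frac{\ln(en)}{n},\qquad b(n)=H\min\{1,\sqrt{L\psi(n)}\},\qquad b(0)=H.
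$$

For $V\in[0,H]^{\mathcal S}$, let $\widehat{\mathcal T}_nV(s,a)$ be the average of $r+\gamma V(s')$ over the first $n$ outcomes $(r,s')$ of the pair $(s,a)$, with $\widehat{\mathcal T}_0V=0$. Let $L_{\min}=\ln(2^{S+3}SA)$.

---

**Algorithm 1: Optimism with Restarted Dithering**

**Input:** $\alpha\ge2$, $\epsilon_0\in(0,1]$ and $L\ge L_{\min}$.

Set $\eta_0=\epsilon_0/(64SA)$. A *clock* $(\tau,w)$ consists of a starting round and a weight. Begin with the single clock $(1,1)$. In each round $t$:

1. Compute the unique solution in $[0,H]$ of
$$\tilde Q_t(s,a)=\min\big\{H,\ \widehat{\mathcal T}_{n_t(s,a)}\tilde V_t(s,a)+b(n_t(s,a))\big\},\qquad \tilde V_t(s)=\max_a\tilde Q_t(s,a).$$
2. Set $\tilde\Delta_t(a)=\tilde V_t(s_t)-\tilde Q_t(s_t,a)$. Let $\tilde a_t$ be the first action with $\tilde\Delta_t(a)=0$.
3. Let $m_{\tau,t}$ be the number of visits to $s_t$ in rounds $\tau,\ldots,t$, and set
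$$\eta_t=\eta_0\max_{\text{clocks }(\tau,w)}w\,\psi(m_{\tau,t})^{1/\alpha}.$$
4. Play each $a\ne\tilde a_t$ with probability $\frac1{2HA}\min\{1,\eta_t/\tilde\Delta_t(a)\}$, where $\eta_t/0=\infty$. Otherwise play $\tilde a_t$.
5. If $k=n_{t+1}(s_t,a_t)$ is in $\{1,2,4,\ldots\}$, add the clock $(t+1,1/k)$.

---

The estimates are allowed to increase, so an underestimate can be corrected. Step 4 supplies the samples for this correction. The clocks raise the dithering rate again whenever an estimate may have been corrected.

**Theorem 2.** *There is a universal constant $c_0$ such that Algorithm 1 with*
$$L=c_0\,\alpha S^2\rho^S\ln\frac{2\alpha AH}{\epsilon_0}$$
*satisfies, on every MDP and for every $\epsilon$,*

$$
\mathbb E[N_\epsilon]\le O\!\left(\frac{SAH^6L}{\epsilon^2}\ln\frac{HL}{\epsilon}\right)+2\left(\frac{\epsilon_0}{\epsilon}\right)^{\alpha}\ln\frac8\epsilon .
$$

*Proof sketch* (see Appendix C for the full proof). The policy gap is at most the sum of two terms. One is the amount by which $\tilde V_t$ exceeds the agent's value, and it is bounded through the bonuses and the dithering rate. The other is the amount by which $\tilde V_t$ underestimates $V^*$. It vanishes unless a confidence interval fails, which has probability at most $e^{-L}$.

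Suppose that intervals fail only at counts below $B$. Let $Z$ be the set of states whose optimal action has fewer than $B$ samples. The underestimate at $s$ is at most $v(s)$, which is $H$ times the discounted probability that an optimal policy reaches $Z$ from $s$.

Consider a phase in which $Z$ is constant, and let $m(s)$ count the visits to $s$ in this phase. Put $z(s)=v(s)/\psi(m(s))^{1/\alpha}$. From every state with $v(s)>0$, we find a path to $Z$ whose edges $s\to s'$ satisfy, roughly,

$$z(s)\le\big(Kz(s')\big)^{\rho}.$$

Here $K$ is a random variable whose typical size is polynomial in the parameters and in $B$. Inverse-gap weighting makes the transition probabilities cancel from this inequality. Restarting the clock prevents losses from compounding across phases. Since the path has fewer than $S$ edges, a failure costs about $K^{O(\alpha S\rho^S)}\epsilon^{-\alpha}$ mistakes. Our choice of $L$ makes failures rare enough to pay for this. ∎

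### 5.1 Non-Uniform Algorithms

If $\epsilon$ is known, a large exponent $\alpha$ does no harm. Take $\epsilon_0=\epsilon$ and $\alpha=S+1$ in Theorem 2, so that $\rho^S\le e$.

**Corollary 2.** *Given $\epsilon$, Algorithm 1 is $\epsilon$-ACE with $\mathbb E[N_\epsilon]=\tilde O(S^4AH^6/\epsilon^2)$.*

By Markov's inequality, the same policy is $(\epsilon,\delta)$-PAC for every $\delta$, with a bound linear in $1/\delta$. This dependence cannot be made polylogarithmic.

**Proposition 2.** *Let $S\ge2$ and $\gamma=1-1/S$. There is $\epsilon\ge1/(64eS^2)$ such that the following holds for all $C,\beta\ge1$. If a policy satisfies $\Pr(N_\epsilon>C\ln^\beta(e/\delta))\le\delta$ for all $\delta$ and all MDPs with $S$ states and two actions, then $C\ge c_\beta2^{S/\beta}$, where $c_\beta>0$ depends only on $\beta$.*

If $\delta$ is known instead, the algorithm need not recover from failures, and it does not need $\epsilon$.

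**Proposition 3.** *Run Algorithm 1 with $\alpha=2$, $\epsilon_0=1$ and $L=L_{\min}+\ln(2/\delta)$. With probability at least $1-\delta$, simultaneously for all $\epsilon$,*
$$N_\epsilon=\tilde O\big(SAH^6(S+\ln(1/\delta))/\epsilon^2\big).$$

The proofs are in Appendices B.4 and C.4.

### 5.2 Uniform Algorithms

Theorems 1 and 2 match, including the base of the exponential.

**Theorem 3.** *Fix $\alpha\ge2$ and $\gamma\in(0,1)$. There are $c,c'>0$, depending only on $\alpha$ and $\gamma$, such that for all $S\ge1$, $A\ge2$ and $\epsilon_{\min}\in[0,1]$,*

$$
c\,\Gamma\ \le\ C_\alpha(S,A,\gamma;\epsilon_{\min})\ \le\ c'S^5A\ln^2(2SA)\,\Gamma,
\qquad \Gamma=\min\left\{\rho^S,\ln\frac e{\epsilon_{\min}}\right\}.
$$

*In particular, for every fixed $A$ and $\gamma$,*
$$\lim_{S\to\infty}C_\alpha(S,A,\gamma;0)^{1/S}=\frac{\alpha}{\alpha-1}.$$

The proof is in Appendix C.5.

## 6 Conclusions and Future Work

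U-ACE is attainable in every discounted tabular MDP at the rate $\epsilon^{-2}\ln(e/\epsilon)$, but the best worst-case constant is $2^S$ up to polynomial factors. A larger fixed exponent lowers the base without removing the exponential. Knowing either $\epsilon$ or $\delta$ restores polynomial bounds.

Theorem 3 also shows where the difficulty lies. The full exponential cost appears only when the guarantee covers accuracies that are doubly exponentially small in $S$. A guarantee for all $\epsilon\ge e^{-\mathrm{poly}(S)}$ has polynomial cost.

We have not optimized the polynomial factors. It remains open whether, for known $\epsilon$, the expected sample complexity matches the PAC rate $SAH^3/\epsilon^2$. It would also be useful to replace $S$ in the exponent by a tight instance-dependent notion of depth.

# Supplementary Materials

## A Prerequisites

### A.1 Useful Facts

Write $(x)_+=\max\{x,0\}$. On $[1,\infty)$, the function $\psi$ decreases from $1$ to $0$, and $x\psi(x)$ increases from $1$. For $\alpha\ge2$, define the nondecreasing function
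$$F_\alpha(z)=\alpha z^\alpha\ln(2z)\,\mathbb 1\{z>1\}.$$
For $w\ge1$ and $z\ge2$ we have $\ln(2wz)\le w\ln(2z)$, and hence

$$F_\alpha(wz)\le w^{2\alpha}F_\alpha(z).\tag{3}$$

**Fact 1.** *For $\alpha\ge2$ and $c,y>0$, we have $\sum_{m\ge1}\big(c\psi(m)^{1/\alpha}-y\big)_+\le4yF_\alpha(c/y)$.*

*Proof.* The sum is zero unless $z=c/y>1$. In that case, let $x>1$ solve $\psi(x)=z^{-\alpha}$. The sum is at most
$$c\,(\ln(ex))^{1/\alpha}\sum_{m\le x}m^{-1/\alpha}\le2cx\psi(x)^{1/\alpha}=2xy.$$
Apply $1+\ln w\le w$ with $w=x/(2z^\alpha)$. This gives $x=z^\alpha\ln(ex)\le x/2+z^\alpha\ln(2z^\alpha)$, so $x\le2F_\alpha(z)$. ∎

**Fact 2.** *Let $Y_t\in[0,c]$ be $\mathcal F_t$-measurable, $\theta\in(0,1]$ and $\ell>0$. Each of the following holds for all $T$ with probability at least $1-e^{-\ell}$:*

$$
\text{(i)}\ \ \sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_tY_t+c\ell,
\qquad
\text{(ii)}\ \ (1-\theta)\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}Y_t+\frac{c\ell}\theta .
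$$

*Proof.* Scale to $c=1$. By convexity, $\exp\big(\lambda\sum_{t\le T}Y_t-(e^\lambda-1)\sum_{t\le T}\mathbb E_tY_t\big)$ is a supermartingale. Apply Ville's inequality with $\lambda=1$ and with $\lambda=-\theta$, using $e-1\le2$ and $1-e^{-\theta}\ge\theta(1-\theta)$. ∎

**Fact 3.** *Let $x_t\in[0,H]$ be $\mathcal F_{t-1}$-measurable and $e_t\in[0,3H]$ be $\mathcal F_t$-measurable. Suppose that $(1-\frac1{2H})x_t\le\mathbb E_t[e_t+\gamma x_{t+1}]$ for all $t$. For $y>0$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$
\#\{t:x_t>2y\}\le\frac{4H}y\sum_t\Big(e_t-\frac y{2H}\Big)_++\frac{68H^3\ell}{y}.
$$

*Proof.* Let $X_t=(x_t-y)_+$ and $Y_t=(e_t-\frac y{2H})_++\gamma X_{t+1}\in[0,4H]$. Since $1-\frac1{2H}=\gamma+\frac1{2H}$, the assumption gives $(1-\frac1{2H})X_t\le\mathbb E_tY_t$.

Apply Fact 2(ii) with $\theta=\frac1{4H}$. Since $(1-\frac1{4H})(1-\frac1{2H})\ge\gamma+\frac1{4H}$ and $X_{T+1}\le H$, we obtain for all $T$

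$$\frac1{4H}\sum_{t\le T}X_t\le\sum_t\Big(e_t-\frac y{2H}\Big)_++H+16H^2\ell.$$

Finally, $x_t>2y$ implies $X_t>y$. ∎

### A.2 The Table Model

For each pair $(s,a)$, draw an infinite i.i.d. sequence of outcomes $(r,s')$ in advance, independently across pairs. The $n$-th play of the pair reveals its $n$-th outcome. This does not change the law of the interaction, and it defines $\widehat{\mathcal T}_n$ for every $n$. We write $\mathcal TV(s,a)=\mathbb E[r+\gamma V(s')]$ for the true backup.

## B Lower Bounds: Omitted Proofs

### B.1 The Two Chains

Fix a depth $1\le D\le S$, and set
$$g_j=\frac{\gamma^{j-1}}{8j^2},\qquad \zeta_j=\frac{g_j}{8}.$$
The MDPs $M$ and $M'$ use states $1,\ldots,D$ and start at $D$. There are two actions.

- **Quit** gives reward $1/2$ and moves to $D$.
- **Advance** at a state $j\ge2$ gives reward $1/2-g_j$ and moves to $j-1$. At state $1$, it gives a Bernoulli reward and moves to $D$. The mean of this reward is $3/8=1/2-g_1$ in $M$ and $3/4$ in $M'$.

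Any further states are unreachable, and any further actions are copies of Quit. Let $p_t$ be the probability that $\pi_t$ assigns to Advance.

In $M$, always quitting is optimal and $V^*=H/2$ on the chain. By (1),

$$s_t=j\ \Longrightarrow\ \Delta_{\pi_t}\ge g_jp_t\quad\text{in }M.\tag{4}$$

In $M'$, always advancing shows that
$$
V^*(D)-\frac H2\ge\frac{\gamma^{D-1}/4-\sum_{j=2}^D\gamma^{D-j}g_j}{1-\gamma^D}\ge\frac{\gamma^{D-1}}{8(1-\gamma^D)}.
$$
The gap of Quit at $D$ is $(1-\gamma)(V^*(D)-H/2)\ge\gamma^{D-1}/(8D)\ge g_D$. Hence

$$s_t=D,\ p_t\le\tfrac12\ \Longrightarrow\ \Delta_{\pi_t}>\zeta_D\quad\text{in }M'.\tag{5}$$

Given positive integers $n_0,\ldots,n_D$, let $\Sigma_j$ be the sum of $p_t$ over the first $n_j$ visits to $j$, or over all visits if there are fewer.

**Lemma 1.** *Suppose that $n_{D-1}\le n_D/2$ and that, with probability at least $3/4$ in $M$,*
$$2\Sigma_j+j+2\le n_{j-1}\qquad\text{for all }1\le j\le D.\tag{6}$$
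*Then $\Pr_{M'}(N_{\zeta_D}\ge n_D/2)\ge e^{-n_0}/2$.*

*Proof.* Apply Fact 2(i), with $\ell=j+2$, to the advances made during the first $n_j$ visits to $j$. Since $\sum_{j\ge1}e^{-j-2}<1/4$, the following event has probability at least $1/2$ in $M$: condition (6) holds, and for every $j$ these visits contain at most $n_{j-1}$ advances.

Let $\tau\le Dn_D$ be the time of the $n_D$-th visit to $D$. For $j\ge2$, state $j-1$ is entered only by advancing from $j$. On the event above, downward induction shows that each state $j$ is visited at most $n_j$ times before $\tau$. So the Bernoulli reward is drawn at most $n_0$ times before $\tau$. Also, $\Sigma_D\le n_D/4$, so at least half of the first $n_D$ visits to $D$ have $p_t\le1/2$.

Let $E$ be the event that these last two conclusions hold. It is determined by the history up to $s_\tau$. Along any history in $E$, the action probabilities are the same in both MDPs. Each Bernoulli draw has likelihood ratio at least $(1/4)/(5/8)>1/e$. Therefore
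$$\Pr\nolimits_{M'}(E)\ge e^{-n_0}\Pr\nolimits_M(E)\ge e^{-n_0}/2.$$
In $M'$, the event $E$ implies $N_{\zeta_D}\ge n_D/2$ by (5). ∎

**Lemma 2.** *Let $\alpha,\beta\ge1$. Suppose that (2) holds in $M$ for $\epsilon=2^{-i}$, $1\le i\le\bar k$, and all $\delta$. With probability at least $3/4$ in $M$, for all $j$ and all integers $1\le k\le\bar k$,*
$$g_j\Sigma_j\le n_j2^{-k}+C(2k)^{4\beta}2^{(\alpha-1)k}.$$

*Proof.* Use (2) with $\delta=1/(8i^2)$ and take a union bound. With probability at least $3/4$, we have $N_{2^{-i}}\le C2^{\alpha i}(16i^3)^\beta$ for all $i\le\bar k$. Every $x\in[0,1]$ satisfies
$$x\le2^{-k}+\sum_{i=1}^k2^{-i}\mathbb 1\{x>2^{-i}\}.$$
Apply this to $x=g_jp_t$ and sum over the visits counted in $\Sigma_j$. By (4), we get $g_j\Sigma_j\le n_j2^{-k}+\sum_{i\le k}2^{-i}N_{2^{-i}}$. The last sum is at most $Ck(16k^3)^\beta2^{(\alpha-1)k}$, which gives the claim. ∎

### B.2 Proof of Theorem 1

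For $j\ge0$, let $k_j=\lceil\lambda(\rho^j+\rho^{j/2})\rceil$. Choose $\lambda=\lambda(\alpha,\beta,\gamma)\ge1$ so that, for every $j\ge1$,

$$
k_j\ge k_{j-1}+2,\qquad
\frac{7(2k_j)^{4\beta}}{g_j}\le2^{\alpha k_{j-1}-(\alpha-1)k_j},\qquad
\frac{2\ln^\beta(e/\zeta_j)}{\zeta_j^{\alpha}}\le2^{\alpha k_j/2}.\tag{7}
$$

Every sufficiently large $\lambda$ works. The first condition follows from $k_j-k_{j-1}\ge\lambda(\rho-1)-1$. In the other two, the logarithms of the left sides are $O(j+\ln\lambda)$. The exponents on the right are controlled by $k_j\ge\lambda\rho^j$ and

$$
\alpha k_{j-1}-(\alpha-1)k_j=\alpha\Big(k_{j-1}-\frac{k_j}\rho\Big)\ge\alpha\Big(\lambda(1-\rho^{-1/2})\rho^{(j-1)/2}-1\Big).
$$

Both exponents are thus $\Omega(\lambda j)$, uniformly in $j$, for large $\lambda$.

Let $\Gamma=\min\{\rho^S,\ln(e/\epsilon_{\min})\}$. If $\Gamma<4\lambda\rho$, the theorem follows from $C\ge1$. Otherwise, let $D\ge1$ be the largest integer with $4\lambda\rho^D\le\Gamma$. Then $D\le S$ and $k_D\le3\lambda\rho^D\le\ln(1/\epsilon_{\min})$. By (7), $\zeta_D\ge2^{-k_D}\ge\epsilon_{\min}$. So (2) is available at every accuracy used below.

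Set $n_j=\lceil C2^{\alpha k_j}\rceil\le2C2^{\alpha k_j}$. The first condition in (7) gives $n_{D-1}\le n_D/2$. Apply Lemma 2 with $\bar k=k_D$, taking $k=k_j$ at state $j$. Since $j+2\le1/g_j$, with probability at least $3/4$ we have, for all $j$,

$$
2\Sigma_j+j+2\le\frac{7C(2k_j)^{4\beta}2^{(\alpha-1)k_j}}{g_j}\le C2^{\alpha k_{j-1}}\le n_{j-1}.
$$

Lemma 1 now gives $\Pr_{M'}(N_{\zeta_D}\ge n_D/2)>e^{-n_0-1}$. Comparing with (2) in $M'$ at $\delta=e^{-n_0-1}$, we must have

$$\frac{C2^{\alpha k_D}}2\le\frac{n_D}2\le C\zeta_D^{-\alpha}\ln^\beta(e/\zeta_D)\,e^{\beta(n_0+1)}.$$

By the last condition in (7), $2^{\alpha k_D/2}\le e^{\beta(n_0+1)}$. Since $n_0+1\le3C2^{\alpha k_0}$,

$$C\ge\frac{\alpha\ln2}{6\beta\,2^{\alpha k_0}}\,k_D.$$

Here $k_0$ depends only on $\alpha,\beta,\gamma$, and $k_D\ge\lambda\rho^D>\Gamma/(4\rho)$. ∎

### B.3 Proof of Proposition 1

Use the chains with $D=2$, and assume without loss of generality that $C,\beta\ge1$. By Markov's inequality, (2) holds in $M$ with $\alpha=1$.

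Let $n_2=2^k$ for a large integer $k$, and apply Lemma 2 with $\bar k=k$. On its event, $\Sigma_2=O(k^{4\beta})$. So (6) holds at $j=2$ for a deterministic $n_1=2^{k'}$ with $k'=O(\ln k)$. On the same event, $\Sigma_1=O((k')^{4\beta})$. So (6) holds at $j=1$ for a deterministic $n_0=O(\ln^{4\beta}k)$.

For large $k$ we have $n_1\le n_2/2$, and Lemma 1 gives $\mathbb E_{M'}[N_{\zeta_2}]\ge2^{k-2}e^{-n_0}$. This tends to infinity with $k$. ∎

### B.4 Proof of Proposition 2

Take $D=S$ and $\epsilon=\zeta_S$. Since $\gamma^{S-1}\ge1/e$, we have $\epsilon\ge1/(64eS^2)$. Let $m=\lceil C\ln^\beta(4e)\rceil$ and $n_j=2^j(4m+6)$.

In $M$, we have $N_\epsilon\le m$ with probability at least $3/4$. By (4), every round with $\Delta_{\pi_t}\le\epsilon$ has $p_t\le1/8$. So on this event $\Sigma_j\le m+n_j/8$. This implies (6), because $2m+j+2\le n_j/4$.

Compare Lemma 1 with the assumed bound in $M'$ at $\delta=e^{-n_0-1}$. We get $2^{S-1}n_0\le C(n_0+2)^\beta$. Since $n_0\ge2C$, it follows that $4m+8\ge2^{S/\beta}$, which proves the claim. ∎

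## C Upper Bounds: Omitted Proofs

Lemmas 3–6 hold for all admissible inputs of Algorithm 1. Note that $L\ge L_{\min}>3$. Step 4 of the algorithm ensures that

$$
\pi_t(\tilde a_t)\ge1-\frac1{2H},\qquad
\sum_a\pi_t(a)\tilde\Delta_t(a)\le\frac{\eta_t}{2H},\qquad
\pi_t(a)\ge\frac1{2HA}\min\Big\{1,\frac{\eta_t}{\tilde\Delta_t(a)}\Big\}\ \text{ for all }a.\tag{8}
$$

Define three quantities in $[0,H]$:

$$
u_t=(V^*(s_t)-\tilde V_t(s_t))_+,\qquad
o_t=(\tilde V_t(s_t)-V^*(s_t))_+,\qquad
x_t=(\tilde V_t(s_t)-V^\pi_t)_+.
$$

Since $\Delta_{\pi_t}\le x_t+u_t$,

$$N_\epsilon\le\#\{t:x_t>\epsilon/2\}+\#\{t:u_t>\epsilon/2\}.\tag{9}$$

### C.1 The Cost of Optimism and Dithering

Call $(s,a)$ *accurate at count $n$* if $|\widehat{\mathcal T}_nV(s,a)-\mathcal TV(s,a)|\le b(n)$ for all $V\in[0,H]^{\mathcal S}$. This is automatic when $b(n)=H$. Let $B\in\{1,2,4,\ldots\}$ be the smallest power of two such that every pair is accurate at every count $n\ge B$.

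**Lemma 3.** *We have $\Pr(B>1)\le e^{-L}$, and $\mathbb E[B^q]\le2$ for $0\le q\le L-1$.*

*Proof.* The error is affine in $V$, so it suffices to check $V\in\{0,H\}^{\mathcal S}$. By Hoeffding's inequality, a pair is inaccurate at count $n$ with probability at most $2^{S+1}(en)^{-2L}$. For a power of two $k$,

$$\Pr(B>k)\le2^{S+1}SA\sum_{n\ge k}(en)^{-2L}\le2^{S+2}SAe^{-2L}k^{-L}\le(ek)^{-L}.$$

Hence $B$ is almost surely finite, and $\mathbb E[B^q]\le1+(2/e)^L\sum_{j\ge1}2^{-j(L-q)}\le2$. ∎

Let $G=6H^2\sqrt{LB}$, and define the $\mathcal F_t$-measurable error

$$d_t=\big(\tilde Q_t(s_t,a_t)-\mathcal T\tilde V_t(s_t,a_t)\big)_++\|\tilde V_{t+1}-\tilde V_t\|_\infty\in[0,2H].$$

**Lemma 4.** *For all $t$ and all $y>0$,*

$$x_t\le\mathbb E_t\Big[d_t+\frac{\eta_t}{2H}+\gamma x_{t+1}\Big],\qquad
\Big(1-\frac1{2H}\Big)o_t\le\mathbb E_t[d_t+\gamma o_{t+1}],\tag{10}$$

$$\sum_t(d_t-y)_+\le4SA\,y\,F_2(G/y).\tag{11}$$

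*Proof.* By the definition of $d_t$,
$$\tilde Q_t(s_t,a_t)\le\mathbb E\big[r_t+d_t+\gamma\tilde V_{t+1}(s_{t+1})\mid\mathcal F_{t-1},a_t\big].$$
Average this over $a_t$, use (8), and subtract $V_t^\pi=\mathbb E_t[r_t+\gamma V^\pi_{t+1}]$. This gives the first inequality in (10).

For the second, take $a_t=\tilde a_t$ and subtract $Q^*(s_t,\tilde a_t)\le V^*(s_t)$. We get $o_t\le\mathbb E[d_t+\gamma o_{t+1}\mid\mathcal F_{t-1},a_t=\tilde a_t]$. The integrand is nonnegative, so the inequality follows from (8).

For (11), let $n=n_t(s_t,a_t)$, and note that $b(n)\le H\sqrt{2L\psi(n+1)}$. The first term of $d_t$ is at most $2b(n)$ if $n\ge B$. Otherwise it is at most $H\le H\sqrt{B\psi(n+1)}$.

The $\gamma$-contractions that define $\tilde V_t$ and $\tilde V_{t+1}$ differ by at most $H/(n+1)+b(n)$ on $[0,H]^{\mathcal S}$. Their fixed points differ by at most $H$ times this amount. Altogether, $d_t\le G\sqrt{\psi(n+1)}$. Apply Fact 1 to each pair. ∎

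**Lemma 5.** *For every $\epsilon$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$
\#\{t:x_t>\epsilon/2\}\le4SAB^2F_2\Big(\frac{96H^3\sqrt L}\epsilon\Big)+\Big(\frac{\epsilon_0}\epsilon\Big)^\alpha\ln\frac2\epsilon+\frac{272H^3\ell}\epsilon .
$$

*Proof.* Apply Fact 3 with $e_t=d_t+\eta_t/(2H)$ and $y=\epsilon/4$. The count is at most

$$\frac{4H}y\sum_t\Big(d_t-\frac y{4H}\Big)_++\frac2y\sum_t\Big(\eta_t-\frac y2\Big)_++\frac{272H^3\ell}\epsilon .$$

By (11), the first term is at most $4SAF_2(16HG/\epsilon)$. Inequality (3) with $w=\sqrt B$ puts this in the stated form.

For the second term, apply Fact 1 to each clock and each state. This gives the bound $\sum_{(\tau,w)}4SF_\alpha(8w\eta_0/\epsilon)$. The weights satisfy $\sum w^\alpha\le1+\frac43SA\le2SA$, and $8\eta_0=\epsilon_0/(8SA)$. So the second term is at most

$$\frac{8\alpha S^2A}{(8SA)^\alpha}\Big(\frac{\epsilon_0}\epsilon\Big)^\alpha\ln\frac2\epsilon\le\Big(\frac{\epsilon_0}\epsilon\Big)^\alpha\ln\frac2\epsilon.\qquad∎$$

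### C.2 Recovery from Underestimation

**Lemma 6.** *There is a random variable $\Lambda\ge1$, with $\Pr(\Lambda>x)\le e^{L-x}$ for $x\ge1$, such that the following holds. Let*
$$K=K_0B^2\Lambda,\qquad K_0=272H^3SA\sqrt L/\eta_0.$$
*Almost surely, for all $y>0$,*

$$\#\{t:u_t>2y\}\le4S^2F_\alpha\big(K^{S\rho^S}/y\big)\,\mathbb 1\{B>1\}.$$

*Proof.* Fix a deterministic stationary optimal policy $a^*$, with transition matrix $P^*$. For $Z\subseteq\mathcal S$, let $v_Z\in[0,H]^{\mathcal S}$ be the unique solution of
$$v_Z=H\ \text{ on }Z,\qquad v_Z=\gamma P^*v_Z\ \text{ off }Z.$$
These functions are deterministic, and $v_\emptyset=0$. For a power of two $k$, let $Z_t^k=\{s:n_t(s,a^*(s))<k\}$. Write $Z_t=Z_t^B$.

**Step 1: Underestimation is controlled by $v_{Z_t}$.** Let $f(s)=V^*(s)-\tilde Q_t(s,a^*(s))$. On $Z_t$, we have $f\le H$. Off $Z_t$, accuracy gives $\tilde Q_t(s,a^*(s))\ge\mathcal T\tilde V_t(s,a^*(s))$, and therefore
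$$f\le\gamma P^*(V^*-\tilde V_t)\le\gamma P^*f.$$
It follows that $f-v_{Z_t}$ cannot have a positive maximum. Consequently,

$$u_t\le v_{Z_t}(s_t),\qquad\tilde\Delta_t(a^*(s_t))\le o_t+v_{Z_t}(s_t).\tag{12}$$

If $B=1$, every pair is accurate at every count. The same argument then applies with the empty set, and $u_t=0$ for all $t$.

**Step 2: Concentration.** The variable $B$ is not adapted, so we take a union bound over its values. For every power of two $k$, set $Z\subseteq\mathcal S$ and state $s$, consider three statements with parameter $\ell=kx$:

- **(a)** the conclusion of Fact 3 for $(o_t,d_t)$ at $y=v_Z(s)$, if $v_Z(s)>0$;
- **(b)** Fact 2(ii), with $\theta=1/2$, for $Y_t=\mathbb 1\{Z^k_t=Z,\ s_t=s,\ a_t=a^*(s)\}$;
- **(c)** Fact 2(ii), with $\theta=1/2$, for $Y_t=\mathbb 1\{Z^k_t=Z,\ s_{t+1}=s\}$.

Let $\Lambda$ be the smallest $x\ge1$ for which all these statements hold. Then
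$$\Pr(\Lambda>x)\le3S2^S\sum_ke^{-kx}\le6S2^Se^{-x}\le e^{L-x}.$$
The rest of the proof is pathwise, and uses $k=B$ and $\ell=B\Lambda$.

We claim that, for every $Z$, $s$ and integer $m\ge1$,

$$v_Z(s)\ge K\sqrt{\psi(m)}\ \Longrightarrow\ \#\{t:o_t>2v_Z(s)\}\le m/2.\tag{13}$$

Write $v=v_Z(s)$. By (a) and (11), the count is at most $8SAF_2(2HG/v)+68H^3\ell/v$. Since $K\ge16HG\sqrt{SA}$, the first term is at most $m\ln(2\sqrt m)/(4\ln(em))\le m/4$. Since $K\ge272H^3\ell$, the second is at most $\sqrt m/4$. This proves (13).

**Step 3: Phases.** The sets $Z_t$ decrease with $t$. A *phase* is a maximal interval of rounds on which $Z_t$ equals a fixed nonempty set $Z$. There are at most $S$ phases, and $u_t=0$ outside them. Each phase starts either at round $1$ or just after some count reaches $B$. So a clock of weight at least $1/B$ starts in its first round.

Fix a phase and a round $T$ in it, and write $v=v_Z$. Below, *visits* are those in this phase up to and including round $T$. Let $m(s)$ be the number of visits to $s$, or $1$ if there are none. At every visit to $s$,

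$$\eta_t\ge\frac{\eta_0}B\psi(m(s))^{1/\alpha}.\tag{14}$$

Define $z(s)=v(s)/\psi(m(s))^{1/\alpha}$. We will show that $z(s)\le K^{S\rho^S}$ for all $s$. An unvisited state has $z(s)\le H\le K$.

**Step 4: States in $Z$.** Let $s\in Z$ be visited, and put $m=m(s)$. By (8), (14) and $\tilde\Delta_t\le H$, each visit plays $a^*(s)$ with probability at least $\eta_0\psi(m)^{1/\alpha}/(2H^2AB)$. This action is played at $s$ at most $B$ times during the phase. By (b), these probabilities sum to at most $2B+4\ell\le6\ell$. Hence
$$m\psi(m)^{1/\alpha}\le12H^2AB\ell/\eta_0.$$
Since $\alpha\ge2$, we have $\psi(m)^{-1/\alpha}\le m^{1/\alpha}\le m^{1-1/\alpha}\le m\psi(m)^{1/\alpha}$. Therefore

$$z(s)\le K\qquad\text{for all }s\in Z.\tag{15}$$

**Step 5: Paths to $Z$.** For $s\notin Z$ with $v(s)>0$, call the edge $s\to s'$ *heavy* if
$$P^*(s,s')v(s')\ge\frac{v(s)}{HS}.$$
Every such $s$ has a path of heavy edges to $Z$. Suppose not, and let $U$ be the set of states reachable from $s$ along heavy edges, including $s$. Then $U$ is disjoint from $Z$. Let $\bar s$ maximize $v$ on $U$. No edge from $\bar s$ to the complement of $U$ is heavy, so

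$$v(\bar s)=\gamma P^*v(\bar s)\le\gamma v(\bar s)+(S-1)\frac{v(\bar s)}{HS}<v(\bar s),$$

which is a contradiction. A shortest heavy path has at most $S-1$ edges.

**Step 6: One heavy edge.** Let $s\to s'$ be heavy. Write $m,z$ for the values at $s$, and $m',z'$ for those at $s'$. We show that

$$z\le\max\{K,\ Kz',\ (Kz')^\rho\}.\tag{16}$$

Assume that $z>K$. Then $s$ is visited, and $v(s)>K\psi(m)^{1/\alpha}\ge K\sqrt{\psi(m)}$. By (12) and (13), at least $m/2$ visits to $s$ have $\tilde\Delta_t(a^*(s))\le3v(s)$. By (8) and (14), each of them has $\pi_t(a^*(s))\ge\eta_0/(6HABz)$.

At most $m'+1$ rounds of the phase up to $T$ move to $s'$. Statement (c) therefore gives

$$\frac12\cdot\frac m2\cdot\frac{\eta_0P^*(s,s')}{6HABz}\le m'+1+2\ell\le4\ell m'.$$

Multiply by $v(s')$ and use that the edge is heavy:
$$\frac{mv(s)}z\le\frac{96H^2SAB\ell}{\eta_0}\,m'v(s')\le Km'v(s').$$
Heaviness also gives $v(s)\le HSv(s')\le Kv(s')$. In terms of $z$ and $z'$, these two inequalities are

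$$
\frac{m\psi(m)^{1/\alpha}}{m'\psi(m')^{1/\alpha}}\le Kz',
\qquad
z\le Kz'\left(\frac{\psi(m')}{\psi(m)}\right)^{1/\alpha}.
$$

If $m\le m'$, the second inequality gives $z\le Kz'$. If $m>m'$, then $\psi(m')/\psi(m)\le m/m'$. The first inequality now gives $(m/m')^{1-1/\alpha}\le Kz'$, and the second gives
$$z\le Kz'(m/m')^{1/\alpha}\le(Kz')^{1+1/(\alpha-1)}=(Kz')^\rho.$$
This proves (16).

**Step 7: Conclusion.** By (15), (16) and induction, a state with a heavy path of $j$ edges to $Z$ satisfies $z(s)\le K^{(j+1)\rho^j}$. The induction step is $\rho(1+j\rho^{j-1})\le(j+1)\rho^j$. States with $v(s)=0$ have $z(s)=0$. By Step 5, $z(s)\le K^{S\rho^S}$ for all $s$.

Apply this to $s=s_T$ and use (12). At the $m$-th visit to any state within a phase,
$$u_T\le K^{S\rho^S}\psi(m)^{1/\alpha}.$$
Finally, $\#\{t:u_t>2y\}\le y^{-1}\sum_t(u_t-y)_+$. Apply Fact 1 to each of the at most $S^2$ combinations of a phase and a state. ∎

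### C.3 Proof of Theorem 2

We bound the two terms of (9). Integrating Lemma 5 over $\ell$ and using $\mathbb E[B^2]\le2$ gives

$$
\mathbb E\,\#\{t:x_t>\epsilon/2\}\le O\!\left(\frac{SAH^6L}{\epsilon^2}\ln\frac{HL}\epsilon\right)+\Big(\frac{\epsilon_0}\epsilon\Big)^\alpha\ln\frac2\epsilon.\tag{17}
$$

Let $q=2\alpha S\rho^S$ and $\iota=S\ln(2\alpha AH/\epsilon_0)$, so that $L=c_0q\iota/2$. For large $c_0$, we have $L\ge\max\{L_{\min},8q+1\}$. Lemma 6 with $y=\epsilon/4$, together with (3), gives

$$\mathbb E\,\#\{t:u_t>\epsilon/2\}\le4S^2\alpha\Big(\frac4\epsilon\Big)^\alpha\ln\frac8\epsilon\cdot\mathbb E\big[K^q\mathbb 1\{B>1\}\big].\tag{18}$$

The variable $\Lambda$ is stochastically dominated by $L$ plus a unit exponential variable. So $(\mathbb E\Lambda^{4q})^{1/(4q)}\le L+4q\le2L$. By Hölder's inequality and Lemma 3,

$$
\mathbb E\big[K^q\mathbb 1\{B>1\}\big]\le K_0^q\,(\mathbb EB^{8q})^{1/4}(\mathbb E\Lambda^{4q})^{1/4}\Pr(B>1)^{1/2}\le2(2LK_0)^qe^{-L/2}.
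$$

Since $\rho\le2$, we have $\ln q=O(\iota)$, and hence $\ln(2LK_0)=O(\iota+\ln c_0)$. Also, $\ln(8S^2\alpha4^\alpha\epsilon_0^{-\alpha})=O(q\iota)$. All these constants are universal. Thus, for a sufficiently large universal $c_0$,

$$8S^2\alpha4^\alpha(2LK_0)^qe^{-L/2}\le\epsilon_0^\alpha.$$

The right side of (18) is then at most $(\epsilon_0/\epsilon)^\alpha\ln(8/\epsilon)$. Adding (17) completes the proof. ∎

### C.4 Proof of Proposition 3

By Lemma 3, $B=1$ with probability at least $1-\delta/2$. In that case, $u_t=0$ for all $t$. Apply Lemma 5 at $\epsilon=2^{-i}$, for each $i\ge0$, with $\ell=\ln(2^{i+2}/\delta)$. The failure probabilities sum to $\delta/2$. By (9), the stated bound holds at all dyadic accuracies. It extends to all $\epsilon$ because $N_\epsilon$ is nonincreasing in $\epsilon$. ∎

### C.5 Proof of Theorem 3

For the lower bound, Markov's inequality turns the guarantee in Definition 1 into (2) with $\beta=1$. Theorem 1 then applies.

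For the upper bound, we use Theorem 2, with constants that may depend on $\alpha$ and $\gamma$.

- If $\Gamma=\rho^S$, run Algorithm 1 with exponent $\alpha$ and $\epsilon_0=1$. Then $L=O(S^2\ln(2A)\,\Gamma)$.
- If $\Gamma<\rho^S$, run it with exponent $S+1$ and $\epsilon_0=\epsilon_{\min}$. Since $(1+1/S)^S\le e$, we have $L=O(S^3\ln(2SA)\,\Gamma)$.

In both cases, the last term in Theorem 2 is at most $2\epsilon^{-\alpha}\ln(8/\epsilon)$ for $\epsilon\ge\epsilon_{\min}$. Since $\Gamma\le2^S$, we also have $\ln(HL)=O(S\ln(2SA))$. Using $\epsilon^{-2}\le\epsilon^{-\alpha}$, we conclude that

$$\mathbb E[N_\epsilon]=O\big(S^5A\ln^2(2SA)\,\Gamma\,\epsilon^{-\alpha}\ln(e/\epsilon)\big)\qquad\text{for all }\epsilon\ge\epsilon_{\min}.\qquad∎$$
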